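# The Price of Borrowed Strength: A Fit–Regret Frontier for Choice-Based Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retailers estimate a store's demand model with help from other stores and then use that one model for many assortment and pricing decisions. Bekci, Jasin, and Uichanco (2026) show that shrinkage improves the likelihood fit of a multinomial logit (MNL) model, and they bound the regret of the resulting decisions. We prove that better fit and low worst-case regret conflict for every estimator, and we determine the order of the conflict. With $d$ features and $n$ local observations, local estimation has regret of order $n^{-1/2}$ in assortment and $n^{-1}$ in pricing, free of $d$. On an explicit catalog, any estimator that removes a fixed fraction of the local excess risk must multiply these regrets by order $d^{1/4}$ and $d^{1/2}$. This holds even if the gain is required only when all stores are identical. If the gain must persist up to heterogeneity of order $\sqrt{d/n}$, the factors become $d^{1/2}$ and $d$. The lower bounds hold once $n\gtrsim d\log d$. For large $n$ they are attained by screening the shrinkage weight with a test. We also determine how much of the cost disappears when the decisions are listed in advance.

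## 1. Introduction

A store's demand model usually outlives the decision it was built for. Costs change, products run out, and the same coefficients are passed to the optimizer again. When local data are thin, it is natural to improve those coefficients with data from the rest of the chain and to judge the improvement by likelihood.

Bekci, Jasin, and Uichanco (2026), henceforth BJU, analyze this practice under MNL demand. When stores differ by at most $\Delta$, shrinking the local maximum likelihood estimator (MLE) toward a pooled estimate lowers the expected excess log-likelihood loss by order $d^2/(d+n\Delta^2)$, up to a remainder. For shrinkage weight $w$, they bound assortment and pricing regret by a local term of order $(1-w)\sqrt{d/n}$, plus $w$ times the pooled error and mismatch.

These results suggest that better fit and safer decisions come together. We therefore ask: *how small can worst-case regret be for a model that fits better than the local MLE?* The table gives the answer for a chain of $K$ stores, minimized over all estimators.

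| Requirement on fit | Assortment regret | Pricing regret |
|---|---|---|
| None | $1/\sqrt n$ | $1/n$ |
| Excess risk 10% below local when stores are identical | $d^{1/4}/\sqrt n$ | $\sqrt d/n$ |
| Excess risk $2/K$ times local when stores are identical, $4\le K\le e^d$ | $(d\log K)^{1/4}/\sqrt n$ | $\sqrt{d\log K}/n$ |
| Excess risk 10% below local for mismatch up to order $\sqrt{d/n}$ | $\sqrt{d/n}$ | $d/n$ |

The exponent $1/4$ comes from testing. A store can deviate from the chain by order $d^{1/4}/\sqrt n$ in an unknown direction and escape detection. Some decision is sensitive to exactly that direction. To get all such decisions right, an estimator must pass local fluctuations through at full strength. It cannot tell these stores from identical ones, so it also retains the full local noise when stores are identical.

We make three contributions. First, we prove a finite-sample lower bound for arbitrary estimators that applies to any fixed fractional gain in fit. Second, we give two safeguards that can be added to any shrinkage weight and that attain the bound. Third, we settle how far BJU's regret bounds can be improved. Taken alone, their local terms are loose in $d$, and also in $n$ for pricing. Yet the assortment rate $\sqrt{d/n}$ is unavoidable for any estimator that keeps a fixed share of the gain from shrinkage over its full range.

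Section 2 discusses earlier work, and Sections 3 and 4 give the model and estimators. Section 5 establishes the frontier, Section 6 applies it, and Section 7 concludes. All proofs are in the e-companion.

## 2. Literature Review

**Transfer and downstream decisions.** The closest paper is BJU, which proves no lower bound on regret. Chen et al. (2026) obtain minimax regret for online MNL transfer under sparse shifts, without a requirement on fit. Elmachtoub et al. (2023) show that optimizing the MLE performs well in correctly specified models, which agrees with the first row of our table. Neria (2026) characterizes when predictive loss misranks a fixed pool of models. Our question concerns what any estimator can achieve on both criteria.

**Total risk and individual risk.** The James–Stein estimator can have a component risk of order $d$ (Rao and Shinozaki 1978; see also De Luca and Magnus 2021). Our Proposition 2 is the MNL counterpart of that fact. Efron and Morris (1972) protect coordinates by limiting their movement, an idea our projection follows.

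For general estimators, Brown and Low (1996) quantify the cost of superefficiency, and Derumigny and Schmidt-Hieber (2023) show that low variance forces bias. Bickel and Ritov (2003) show that a rate-optimal nonparametric estimator cannot be efficient for all bounded functionals. Cai et al. (2007) find a logarithmic conflict between global and pointwise risk. To our knowledge, this literature does not contain the $d^{1/4}$ cost of an arbitrarily small fixed gain, or a matching frontier for decision regret.

**Methodological positioning.** Our hard instance uses the paired perturbations of Paninski (2008) and the second-moment method (Ingster and Suslina 2003). Marienwald et al. (2021) already exploit the gap between testing and estimation to decide which tasks to pool. Projecting a Gaussian vector onto an intersection of slabs is an idea from discrepancy theory (Rothvoss 2017). The structure of optimal MNL assortments and prices is classical (Talluri and van Ryzin 2004, Li and Huh 2011).

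## 3. Multi-Store MNL Estimation for Many Decisions

### 3.1. Stores and Choice Data

Product $i$ has features $X_i=(Z_i,-p_i^0)\in\mathbb R^d$, where $p_i^0$ is its price in the data. The outside option has $X_0=0$. A parameter $\beta=(\xi,\alpha)$ gives attractions $v_i(\beta)=e^{X_i^\top\beta}$ and choice probabilities
$$P_i(\beta)=\frac{v_i(\beta)}{1+\sum_{j\ne0}v_j(\beta)}.$$
Let $\Sigma(\beta)$ be the covariance of the chosen feature vector, and write $\|b\|_A^2=b^\top Ab$.

A *chain* is a list $(\beta_1^\star,\dots,\beta_K^\star)$ with $K\ge2$. Each store independently records $n$ i.i.d. choices from the full catalog. Fix a store $k$. Let $\widehat\beta_k$ be its MLE over a region $\Theta$. Let $\widehat\beta_0$ be the MLE over $\Theta$ from the other stores' pooled data, with population counterpart $\beta_0^\star$. As in BJU, the mismatch is measured in the local norm:
$$\delta=\beta_0^\star-\beta_k^\star,\qquad \|\delta\|_k=\sqrt n\,\|\delta\|_{\Sigma(\beta_k^\star)}.$$

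### 3.2. Fit and Regret

The expected excess risk of an estimator is $\mathcal E(\widehat\beta)=n\,\mathbb E\,D_{\rm KL}(P(\beta_k^\star)\,\|\,P(\widehat\beta))$. Given a class $\mathcal B$ of chains that includes a homogeneous one, define the *relative risk*
$$F_r(\widehat\beta)=\frac2d\,\sup\{\mathcal E(\widehat\beta):\text{chains in }\mathcal B\text{ with }\|\delta\|_k\le r\}.$$
The normalization makes $F_r$ tend to one for the local MLE. The radius $r$ corresponds to heterogeneity of order $r/\sqrt n$.

We consider BJU's two types of decision.

- An *assortment problem* specifies margins $u_i\in[0,1]$. The retailer chooses $S$ to maximize $\sum_{i\in S}u_iv_i/(1+\sum_{i\in S}v_i)$.
- A *pricing problem* specifies an offered set and costs $c_i\in[0,\bar p]$. The retailer chooses $p_i\in[c_i,\bar p]$ to maximize the same ratio, with $u_i=p_i-c_i$ and $v_i=e^{Z_i^\top\xi-\alpha p_i}$.

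In problem $\pi$, the retailer optimizes under $\widehat\beta$, breaking ties by any rule. The profit lost under $\beta_k^\star$ is $\mathrm{Regret}_\pi(\widehat\beta)$. A *menu* $\mathcal M$ is a set of problems of one type, possibly all of them, and
$$\mathrm{Reg}(\widehat\beta;\mathcal M)=\sup_{\mathcal B}\ \sup_{\pi\in\mathcal M}\ \mathbb E\,\mathrm{Regret}_\pi(\widehat\beta).$$
The problem is thus fixed before the data are drawn. We set $\nu=1$ for assortment and $\nu=2$ for pricing.

### 3.3. Assumptions

The following conditions hold for every chain in $\mathcal B$.

**Assumption 1 (Interior parameters).** $\Theta$ is compact and convex, and $\alpha>0$ on $\Theta$. All store parameters and $\beta_0^\star$ lie in a fixed compact subset of its interior.

**Assumption 2 (Local information).** $mI\preceq\Sigma(\beta_{k'}^\star)\preceq MI$ for every store $k'$, where $m>0$.

**Assumption 3 (Economic scale).** For a constant $\Lambda$, we have $0\le p_i^0\le\bar p\le\Lambda$, $\alpha_k^\star\in[1/\Lambda,\Lambda]$, and $\sum_{i\neq0} e^{Z_i^\top\xi_k^\star}\le\Lambda$.

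The first two assumptions follow BJU, who derive interiority of $\beta_0^\star$ from bounded heterogeneity. The third keeps prices and the no-purchase share on a fixed scale.

Our constants do not depend on $B=\max_i\|X_i\|_2$. This matters because $B^2\ge\operatorname{tr}\Sigma(\beta_k^\star)\ge md$, so a constant depending on $(B,m)$ can conceal any function of $d$. Unless stated otherwise, $C$ depends only on $(m,M,\Lambda)$. Limits are taken as $n\to\infty$ with the catalog and $K$ fixed. Terms written $O(\cdot)$ may depend on all fixed quantities.

## 4. Local, Shrinkage, and Safeguarded Estimators

### 4.1. Local Estimation and Shrinkage

Each decision depends, to first order, on at most two directions of the parameter. Let $z(\beta)$ be the optimal profit in problem $\pi$, and set
$$g_\pi(\beta)=\sum_i v_i\,(u_i-z(\beta))\,X_i,\qquad g_0=(0,\dots,0,1).$$
The sum runs over the products offered by an optimal decision, with $v_i,u_i,X_i$ evaluated at its prices.

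**Lemma 1.** *The maps $g_\pi$ are Lipschitz on $\Theta$, uniformly in $\pi$. There is $G=G(m,M,\Lambda)$ such that $\|g_0\|_2$ and $\|g_\pi(\beta_k^\star)\|_2$ are at most $G\sqrt m$. For $\beta_k^\star+b\in\Theta$,*
$$\mathrm{Regret}_\pi(\beta_k^\star+b)^{1/\nu}\le C\big(|g_\pi(\beta_k^\star)^\top b|+|g_0^\top b|\big)+O(\|b\|_2^2).\tag{1}$$

For any random weight $w\in[0,1]$, write $\widehat\beta^{\rm shr}=(1-w)\widehat\beta_k+w\widehat\beta_0$.

**Proposition 1.**

*(i) The local MLE has $F_r\to1$ and $\limsup n^{\nu/2}\,\mathrm{Reg}\le C$ on the menu of all problems.*

*(ii) Suppose that in every chain the other stores share one parameter. Let $\rho=1/(K-1)+r^2/d$. Then $w=1/(1+\rho)$ gives $\limsup F_r(\widehat\beta^{\rm shr})\le\rho/(1+\rho)$.*

### 4.2. Screened Shrinkage

Fix a tolerance $\eta\in(0,1)$. Put $\widehat\Sigma=\Sigma(\widehat\beta_k)$, $\omega=1+M/m$, and $\ell=\log(6/\eta^2)$. Define a statistic and a threshold by
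$$T=n\|\widehat\beta_0-\widehat\beta_k\|_{\widehat\Sigma}^2-d-\sum_{k'\ne k}\frac{\operatorname{tr}(\widehat\Sigma^{-1}\Sigma(\widehat\beta_{k'}))}{(K-1)^2},\qquad h=2r^2+2\omega\sqrt{d\ell}+4\omega\ell.$$
The *screened estimator* $\widehat\beta^{\rm scr}$ equals $\widehat\beta^{\rm shr}$ if $T\le h$, and $\widehat\beta_k$ otherwise. It needs no knowledge of the menu.

### 4.3. Projected Shrinkage

Suppose the menu is known and has at most $J<\infty$ problems. Put $t=G\sqrt{2\log(4+16J/(\eta d))}$. Let $\mathcal C$ be the convex set of $\beta\in\Theta$ such that $\|\beta-\widehat\beta_k\|_2\le n^{-1/3}$ and
$$|g^\top(\beta-\widehat\beta_k)|\le t/\sqrt n\quad\text{for all }g\in\{g_0\}\cup\{g_\pi(\widehat\beta_k):\pi\in\mathcal M\}.$$
The *projected estimator* $\widehat\beta^{\rm proj}$ is the point of $\mathcal C$ closest to $\widehat\beta^{\rm shr}$ in $\|\cdot\|_{\widehat\Sigma}$. It needs no knowledge of $r$.

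## 5. The Frontier Between Fit and Regret

### 5.1. A Paired Catalog

Let $q=d-2\ge1$. The catalog has $2q$ products $(j,\pm)$ with $Z_{j\pm}=(1,\pm\sqrt q\,\mathbf e_j)$, and an anchor product $*$ with $Z_*=0$. All recorded prices equal $\log3$, and $\bar p=2$. For $\sigma\in\{\pm1\}^q$ and $a\in[0,1/2]$, define $\beta^{\sigma,a}$ by
$$\xi_0=\tfrac12\log(1-a^2)-\log q,\qquad \xi_j=\sigma_j\operatorname{artanh}(a)/\sqrt q,\qquad\alpha=1.$$
Then
$$v_{j\pm}=\frac{1\pm a\sigma_j}{3q},\qquad v_*=\frac13,\qquad P_0=\frac12,\qquad P_{j\pm}=\frac{1\pm a\sigma_j}{6q}.$$
Write $\beta^\circ$ for the parameter with $a=0$. In the class $\mathcal B^\circ$, store $k$ has some parameter $\beta^{\sigma,a}$ and every other store has $\beta^\circ$.

Assumption 1 holds with $\Theta$ the ball of radius $3/4$ around $\beta^\circ$, since $\|\beta^{\sigma,a}-\beta^\circ\|_2<0.6$. Assumption 3 holds with $\Lambda=3$. The matrix $\Sigma(\beta^\circ)$ is block diagonal, with blocks $I_q/3$ and a fixed positive definite $2\times2$ matrix. Moving to $\beta^{\sigma,a}$ changes each probability, and hence each variance, by a factor in $[1/2,3/2]$. So $m$ and $M$ are absolute constants. Finally,
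$$\|\delta\|_k^2\le\tfrac n3\log^2(1-a)\le na^2.\tag{2}$$

### 5.2. Main Finite-Sample Lower Bound

For a target relative risk $\epsilon$ and a menu size $J\in\{1,2,\dots,\infty\}$, let
$$\Psi=\min\Big\{\,r+\big(d\log(e/\epsilon)\big)^{1/4},\ \sqrt{\log(e+J/d)}\,\Big\}.$$

**Theorem 1.** *For every $\gamma\in(0,1)$ there are $c_\gamma,C_\gamma>0$ with the following property. Let $d\ge3$, $n\ge C_\gamma d\log d$, $0\le r\le\sqrt d$, and $e^{-d}\le\epsilon\le1-\gamma$. For the class $\mathcal B^\circ$, either decision type, and every $J$, there is a menu $\mathcal M$ of at most $J$ problems such that every estimator satisfies*
$$F_r(\widehat\beta)\le\epsilon\quad\Longrightarrow\quad\mathrm{Reg}(\widehat\beta;\mathcal M)\ge c_\gamma\big(\Psi/\sqrt n\big)^\nu.$$

The estimator may be randomized, may take any value in $\mathbb R^d$, and may know the menu. It may even know $\beta^\circ$, so unlimited data from the other stores would not help.

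### 5.3. Matching Guarantees

The safeguards work for every catalog that satisfies our assumptions.

**Theorem 2.** *Under Assumptions 1–3, for any weight $w$, both safeguarded estimators satisfy*
$$\limsup\big[F_r(\widehat\beta)-F_r(\widehat\beta^{\rm shr})\big]\le\eta.$$
*Moreover,*
$$\limsup n^{\nu/2}\,\mathrm{Reg}(\widehat\beta^{\rm scr};\mathcal M)\le C\big(r+(d\ell)^{1/4}+\sqrt\ell\big)^\nu,$$
$$\limsup n^{\nu/2}\,\mathrm{Reg}(\widehat\beta^{\rm proj};\mathcal M)\le C\big[\log\big(e+J/(\eta d)\big)\big]^{\nu/2}.$$
*The screened bounds hold for the menu of all problems. The projected bounds hold uniformly over menus of at most $J$ problems.*

**Corollary 1.** *In the setting of Theorem 1, suppose $\epsilon\ge(1+\gamma)\rho/(1+\rho)$, with $\rho$ as in Proposition 1. Suppose also that $J\ge d/\epsilon$ or $\epsilon\ge\gamma$. For all sufficiently large $n$,*
$$\sup_{|\mathcal M|\le J}\ \inf_{\widehat\beta:\,F_r(\widehat\beta)\le\epsilon}\mathrm{Reg}(\widehat\beta;\mathcal M)\ \asymp\ \big(\Psi/\sqrt n\big)^\nu,$$
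*with constants depending only on $\gamma$.*

The first condition says that shrinkage can reach the target with some slack. Taking $J=\infty$ gives the last three rows of the table. The first row follows from Proposition 1 and Lemma EC.2.

## 6. Implications for Shrinkage Weights

BJU derive two explicit weights. With $e_k=\widehat\beta_k-\beta_k^\star$, the *damped weight* and the *plug-in weight* are
$$w^\star=\frac{\zeta_+}{\zeta_++\mathbb E\|\widehat\beta_k-\widehat\beta_0\|_k^2},\qquad \widehat w(\lambda)=\frac{d}{d+\lambda n\|\widehat\beta_k-\widehat\beta_0\|_2^2},$$
where $\zeta=\mathbb E\langle e_k,\widehat\beta_k-\widehat\beta_0\rangle_k$. Both pay the largest price on the frontier, even on very short menus.

**Proposition 2.** *Fix $\lambda>0$. There are $c,d_0>0$, depending only on $\lambda$, such that the following holds on $\mathcal B^\circ$ for $d\ge d_0$ and all sufficiently large $n$. For either weight and either decision type, some menu of three problems has $\mathrm{Reg}(\widehat\beta^{\rm shr};\mathcal M)\ge c\,(d/n)^{\nu/2}$.*

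These weights can therefore be worse than local estimation by a factor of order $\sqrt d$ in assortment and $d$ in pricing. How much of this loss can be avoided depends on what the retailer needs.

- If the model serves $O(d)$ known problems, projection restores the local regret rate and gives up only a prescribed small amount of fit.
- If the problems are unknown, but a gain is needed only for stores within order $d^{1/4}/\sqrt n$ of the chain, screening lowers the factors to $d^{1/4}$ and $\sqrt d$.
- If the problems are unknown and the gain must extend to mismatch of order $\sqrt{d/n}$, the loss is unavoidable.

## 7. Conclusion

Borrowing across stores improves a demand model on average over parameter directions, whereas each decision depends on one or two of them. We have identified the resulting cost in worst-case regret and shown how to pay no more than that cost.

The results have three limits. The lower bound concerns unfavorable store deviations, so it is consistent with the average gains in BJU's experiments. It applies when one model is both scored and optimized, and a retailer that keeps the local MLE for decisions avoids it. Finally, the upper bounds are asymptotic in $n$, and we do not claim that they hold at $n\asymp d\log d$.

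---

# E-Companion

## EC.1. Auxiliary Results

### EC.1.1. Preliminaries

We use three published facts.

**(F1)** Let $\mathcal H$ be a class of sets of VC dimension at most $d$, let $R\ge0$ be a function, and let $\mu_N$ be the empirical measure of $N$ i.i.d. draws from $\mu$. Then, for an absolute constant $C$,
$$\mathbb E\sup_{E\in\mathcal H}|(\mu_N-\mu)(R1_E)|\le C\sqrt{d\,\mu(R^2)/N}.$$
See van der Vaart and Wellner (1996, Theorems 2.6.4 and 2.14.1).

**(F2)** Let $W$ be standard Gaussian and let $Q$ be a finite intersection of symmetric slabs. Then $\Pr(W\in Q)$ is at least the product of the slab probabilities (Šidák 1967). Also $\mathbb E\operatorname{dist}(W,Q)^2\le2\log(1/\Pr(W\in Q))$. This is the transportation inequality of Talagrand (1996), applied to $W$ conditioned on $Q$.

**(F3)** If $W\in\mathbb R^d$ is centered Gaussian with covariance at most $\omega I$, then $\|W\|_2^2-\mathbb E\|W\|_2^2$ exceeds $2\omega\sqrt{d\ell}+2\omega\ell$ with probability at most $e^{-\ell}$ (Laurent and Massart 2000, Lemma 1).

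### EC.1.2. Structure of the decisions

Both problems select one action per product: an inclusion decision or a price. An excluded product has zero attraction. Define
$$\Phi(z;\beta)=\sum_i\max_{\text{action}}v_i\,(u_i-z).$$
This function is continuous and nonincreasing in $z$. At the unique root of $z=\Phi(z;\beta)$, any decision with profit $\Pi$ satisfies
$$z-\Pi=\frac{\Phi(z;\beta)-\sum_iv_i(u_i-z)}{1+\sum_iv_i}.\tag{EC.1}$$
Hence the root is the optimal profit $z(\beta)$, and a decision is optimal exactly when every action attains its maximum. Optimal assortments include products with $u_i>z$ and exclude those with $u_i<z$. For $\alpha>0$, optimal prices are $p_i=\min\{\bar p,c_i+z+1/\alpha\}$.

**Proof of Lemma 1.** Since $z-\Phi(z;\beta')$ has slope at least one in $z$,
$$|z(\beta')-z(\beta)|\le|\Phi(z(\beta);\beta')-\Phi(z(\beta);\beta)|.\tag{EC.2}$$
By the envelope theorem, $g_\pi(\beta)$ is $\nabla_\beta\Phi$ evaluated at $z(\beta)$. The formulas for the maximizing actions show that $\nabla_\beta\Phi$ is bounded and Lipschitz in $(z,\beta)\in[0,\Lambda]\times\Theta$, uniformly in $\pi$. So $z(\cdot)$ and $g_\pi$ are uniformly Lipschitz. Writing $z=z(\beta_k^\star)$ and $\widehat z=z(\beta_k^\star+b)$, (EC.2) gives
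$$|\widehat z-z|\le|g_\pi(\beta_k^\star)^\top b|+O(\|b\|_2^2).$$

In assortment, a wrongly treated product has $|u_i-z|\le|\widehat z-z|$. By (EC.1), the regret is at most $\Lambda|\widehat z-z|$.

In pricing, $\psi_i(p)=e^{-\alpha p}(p-c_i-z)$ satisfies $|\psi_i'(p)|\le\alpha|c_i+z+1/\alpha-p|$ for $p\ge0$. The same bound holds for $p\mapsto\psi_i(\min\{\bar p,p\})$. Integrating and using (EC.1), the regret is at most $\frac12\Lambda^2(\widehat z+1/\widehat\alpha-z-1/\alpha)^2$. Expanding $1/\widehat\alpha$ proves (1).

For the norm bound, let $b$ be a unit vector and $X$ the chosen feature vector. Since $X=0$ with probability at least $P_0\ge1/(1+\Lambda)$, Cauchy–Schwarz gives $\operatorname{Var}(X^\top b)\ge P_0\,\mathbb E(X^\top b)^2$. Thus
$$\sum_iv_i(\beta_k^\star)|X_i^\top b|\le(1+\Lambda)^{3/2}\sqrt M.\tag{EC.3}$$
This bounds $\|g_\pi\|_2$ for assortment. Repricing multiplies each attraction by at most $e^{\Lambda^2}$ and changes $X_i^\top b$ by at most $\Lambda$. Since $|u_i-z|\le\Lambda$, the bound for pricing follows. ∎

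## EC.2. Proof of the Lower Bound

We work with the paired catalog. The other stores' data have the same law throughout $\mathcal B^\circ$, so we treat them as part of the estimator's independent random seed.

Given $\sigma$, let $S_+=\{(j,\sigma_j):j\le q\}$, $S_-=\{(j,-\sigma_j):j\le q\}$, and $S_*=\{*\}$. Under $\beta^{\sigma,a}$, their total attractions are $V_\pm=(1\pm a)/3$ and $V_*=1/3$. Hats denote the same quantities under $\widehat\beta$. Define $x\in\mathbb R^q$ by
$$x_j=P_{j+}(\widehat\beta)-P_{j-}(\widehat\beta).$$

### EC.2.1. What good decisions reveal

**Lemma EC.1.** *There is an absolute $c_0>0$ such that the following holds. For $0<a\le1/2$, $0<\eta<1$, each $\sigma$, and either decision type, there is a menu $\mathcal M_\sigma$ of three problems. If all three regrets under $\beta^{\sigma,a}$ are below $c_0(\eta a)^\nu$, then with $\tau=\eta a/6$,*
$$\widehat V_+\ge V_+-\tau,\qquad\widehat V_-\le V_-+\tau,\qquad\widehat V_*\le V_*+\tau,\tag{EC.4}$$
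*and consequently*
$$\langle\sigma,x\rangle\ge(1-\eta)a/3.\tag{EC.5}$$

**Proof.** *Assortment.* Let $f(V)=V/(1+V)$. Give margin one to a set $A$, margin $u\in(0,1)$ to a disjoint set $A'$, and zero to the rest. The optimizer selects $A\cup A'$ if $f(\widehat V_A)<u$, and $A$ if $f(\widehat V_A)>u$. The true profits of these two sets differ by
$$V_{A'}\,|u-f(V_A)|/(1+V_A+V_{A'}).\tag{EC.6}$$
Take $(A,A',u)$ to be
$$(S_+,S_*,f(V_+-\tau)),\qquad(S_-,S_*,f(V_-+\tau)),\qquad(S_*,S_+,f(V_*+\tau)).$$
A violation of (EC.4) forces the wrong choice in the corresponding problem. Since $f'\ge1/4$ on $[0,1]$, that choice costs at least $\tau/24$.

*Pricing.* Offer $S_+$, $S_-$, or $S_*$, with zero costs. Put $U=\sum_{i\in S}e^{Z_i^\top\xi}$, whose true values are $1+a$, $1-a$, and $1$. Let $\phi(U)$ solve $(\phi-1)e^\phi=U$. The true optimal price is $\phi(U)\in(1,3/2)$.

The optimizer chooses a common price $\widehat p$, which equals $2$ if $\widehat\alpha\le0$. If $\widehat p<2$, the first-order condition gives $\widehat\alpha\widehat p=\phi(\widehat U)$. By (EC.1), the regret is
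$$\frac{U}{1+Ue^{-\widehat p}}\int_{\widehat p}^{\phi(U)}e^{-p}(\phi(U)-p)\,dp\ \ge\ \frac{(\widehat p-\phi(U))^2}{45}.\tag{EC.7}$$
For small $c_0$, all three prices are therefore interior and within $\sqrt{45c_0}\,\eta a$ of optimal. Because $\widehat U_*=1$ for every $\widehat\beta$,
$$\widehat\alpha=\phi(1)/\widehat p_*,\qquad \widehat V_S=3^{-\widehat\alpha}(\widehat\alpha\widehat p_S-1)e^{\widehat\alpha\widehat p_S}.$$
These functions of the prices have bounded derivatives on $[1/2,2]^3$, and they return the true values at the optimal prices. So (EC.4) holds when $c_0$ is small enough.

*The consequence.* By (EC.4) and monotonicity,
$$\langle\sigma,x\rangle=\frac{\widehat V_+-\widehat V_-}{1+\widehat V_++\widehat V_-+\widehat V_*}\ge\frac{2a/3-2\tau}{2+\tau}\ge\frac a3-2\tau.\qquad∎$$

**Lemma EC.2.** *For $n\ge4$, there is one problem of each type on which every estimator has worst-case regret at least $cn^{-\nu/2}$, with $c>0$ absolute.*

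**Proof.** Let $a=n^{-1/2}$, and compare $\beta^{\sigma,a}$ with $\beta^{-\sigma,a}$. The two samples have KL divergence $\frac23na\operatorname{artanh}(a)\le1$, so their total variation distance is at most $1/\sqrt2$. Use the assortment problem $(S_+,S_*,1/4)$ or the pricing problem on $S_+$. By (EC.6) or (EC.7), the regrets of any $\widehat\beta$ under the two parameters sum to at least $c'a^\nu$. Integrating against the minimum of the two sample laws proves the claim. ∎

### EC.2.2. Reducing the menu

Write $a=s/\sqrt n$. Let $\mathbb Q$ be the law under which $\sigma$ is uniform and the data come from $\beta^{\sigma,a}$. Let $\mathbb P_0$ be the data law under $\beta^\circ$, and let $R_\sigma$ be the likelihood ratio of $\beta^{\sigma,a}$ to $\beta^\circ$. Direct summation gives
$$\mathbb E_0R_\sigma R_{\sigma'}=\Big(1+\frac{a^2}{3q}\langle\sigma,\sigma'\rangle\Big)^n.\tag{EC.8}$$

**Lemma EC.3.** *If $J\ge C_\eta d$ and $s^2\le\log(e+J/d)$, there is a menu $\mathcal M$ of at most $J$ problems such that, for every estimator,*
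$$\mathbb Q\big(\text{(EC.5) fails}\big)\le\eta+\frac{3\,\mathrm{Reg}(\widehat\beta;\mathcal M)}{c_0(\eta a)^\nu}.$$

**Proof.** Whenever $\mathcal M\supseteq\mathcal M_\sigma$, Lemma EC.1 and Markov's inequality bound the failure probability under $\beta^{\sigma,a}$ by the second term. For $J=\infty$, take the union of all the $\mathcal M_\sigma$.

Otherwise, draw $N=\lfloor J/3\rfloor$ sign vectors from the uniform law $\mu$. For fixed data, let $\Gamma=\sup_E|(\mu_N-\mu)(R_\sigma1_E)|$, where $E$ ranges over halfspaces of $\mathbb R^q$. By (F1), Jensen's inequality, and (EC.8), the expectation of $\mathbb E_0\Gamma$ over the draw is at most
$$C\sqrt{de^{s^2/3}/N}\le\eta.$$
Fix a draw with $\mathbb E_0\Gamma\le\eta$, and let $\mathcal M$ be the union of its menus.

For fixed data and seed, the signs violating (EC.5) form a halfspace $E$, or the whole space. The failure probability under $\mathbb Q$ is $\mathbb E_0\,\mu(R_\sigma1_E)$. The average failure probability over the drawn signs is $\mathbb E_0\,\mu_N(R_\sigma1_E)$. These differ by at most $\eta$. ∎

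### EC.2.3. Accurate decisions force local noise

The next lemma is the main step. Its leading term $q/2$ matches the risk of the local MLE, which is why any fixed gain suffices in Theorem 1.

**Lemma EC.4.** *There is an absolute $\eta_0>0$ such that the following holds. Let $\eta\le\eta_0$, $0<s\le\eta\sqrt q$, and $n\ge C_\eta d\log d$. Suppose (EC.5) fails with $\mathbb Q$-probability at most $2\eta$. Write $\mathcal E_\sigma$ and $\mathcal E_0$ for the expected excess risks under $\beta^{\sigma,a}$ and $\beta^\circ$. Then:*

*(a) $\max_\sigma\mathcal E_\sigma\ge q(1/2-30\eta)$.*

*(b) If $s\le\eta q^{1/4}$, then $\mathcal E_0\ge q(1/2-30\eta)$.*

*(c) $\mathcal E_0\ge(q/80)\exp(-s^4/(18q))$.*

**Proof.** Let $D_j$ be the sales of $(j,+)$ minus those of $(j,-)$. Put $\kappa=n/(3q)$ and $\bar a=\operatorname{artanh}(a)$. For large $C_\eta$, we have
$$\kappa\ge1,\qquad a\le\eta/4,\qquad a/\bar a\ge1-\eta,\qquad \bar a^2\kappa\le\eta^2.$$

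*Step 1: replacing $\sigma$ by a conditional mean.* Under $\mathbb Q$, given the data, the $\sigma_j$ are independent with means $\tanh(\bar aD_j)$. Let $\mathcal F$ be generated by the data, the seed, and those $\sigma_j$ for which $\bar a|D_j|>1/2$. Put $\bar\sigma=\mathbb E[\sigma\mid\mathcal F]$. Then
$$|\bar\sigma_j|\le2\bar a|D_j|,\qquad\bar\sigma_j^2\le(\bar aD_j)^2+16(\bar aD_j)^4.\tag{EC.9}$$

Condition on $\mathcal F$ and let $Y=\langle\sigma-\bar\sigma,x\rangle$. Each unrevealed sign has mean at most $1/2$ in absolute value, and hence kurtosis at most $7/3$. So $\mathbb EY^4\le3(\mathbb EY^2)^2$, and Hölder's inequality gives $(\mathbb E|Y|)^2\ge\mathbb EY^2/3$. Since $Y$ is centered, $\frac12\mathbb E|Y|\le(\mathbb EY^2\Pr(Y\le0))^{1/2}$. Therefore $\Pr(Y\le0\mid\mathcal F)\ge1/12$, which is also true when $Y\equiv0$. It follows that
$$\mathbb Q\big(\langle\bar\sigma,x\rangle<(1-\eta)a/3\big)\le24\eta.$$

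*Step 2: the size of the conditional mean.* Define $y=\bar\sigma/(\bar a\kappa)$ and $H=\kappa\|y\|_2^2$. Let $\mathbb Q_0$ draw the data from $\mathbb P_0$ and then draw $\sigma$ from its conditional law under $\mathbb Q$.

Under $\beta^\circ$ or any $\beta^{\sigma,a}$, the variable $D_j$ is a sum of independent terms in $\{0,\pm1\}$. Its variance is at most $\kappa$, and its mean is at most $a\kappa$ in absolute value. Hence $\mathbb ED_j^2\le(1+\eta^2)\kappa$ and $\mathbb ED_j^4\le C\kappa^2$. By (EC.9), under both $\mathbb Q$ and $\mathbb Q_0$,
$$\mathbb EH\le(1+C\eta^2)q\le(1+\eta)q.\tag{EC.10}$$
Bernstein's inequality and (EC.9) give $\mathbb Q(\|y\|_\infty>\eta)\le2qe^{-\eta^2\kappa/40}\le\eta$. Thus the event
$$A=\{\langle\bar\sigma,x\rangle\ge(1-\eta)a/3,\ \|y\|_\infty\le\eta\}$$
has $\mathbb Q(A)\ge1-25\eta$.

*Step 3: a pointwise bound on the loss.* For distributions $P,\widehat P$ and numbers $f_i<1$, apply $\log u\le u-1$ to $u=(1-f_i)\widehat P_i/P_i$ and average under $P$. This gives
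$$D_{\rm KL}(P\|\widehat P)\ge\sum_i\widehat P_if_i+\sum_iP_i\log(1-f_i).$$
On $A$, take $f_{j\pm}=\pm y_j$ and $f_0=f_*=0$. Then $\log(1-f_i)\ge-f_i-\frac{1+\eta}2f_i^2$, and
$$n\sum_i\widehat P_if_i=\frac{3q}{\bar a}\langle\bar\sigma,x\rangle\ge(1-2\eta)q,\qquad n\sum_iP_if_i^2=H.$$
The remaining term $n\sum_iP_if_i$ is zero under $\beta^\circ$. Under $\beta^{\sigma,a}$ it equals $\kappa a\langle\sigma,y\rangle\le s\sqrt{H/3}$. Since the divergence is nonnegative off $A$, in all cases
$$nD_{\rm KL}(P\|\widehat P)\ge(1-2\eta)q\,1_A-\tfrac{1+\eta}2H-s\sqrt{H/3}.\tag{EC.11}$$
The last term may be dropped when $P=P(\beta^\circ)$. By (EC.10), the right side has expectation at least $q(\Pr(A)-1/2-4\eta)$ under either law. Using $\mathbb Q$ proves (a).

*Step 4: passing to identical stores.* The density $d\mathbb Q/d\mathbb Q_0$ is $\bar R=2^{-q}\sum_\sigma R_\sigma$. By (EC.8),
$$\mathbb E_0\bar R^2\le\cosh\big(s^2/(3q)\big)^q\le\exp\big(s^4/(18q)\big).$$
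If $s\le\eta q^{1/4}$, the two laws are within $\eta$ in total variation. Then $\mathbb Q_0(A)\ge1-26\eta$, which proves (b).

For (c), let $A'=A\cap\{H\le3q/2\}$. For small $\eta_0$, Markov's inequality gives $\mathbb Q(A')\ge1/4$. On $A'$, (EC.11) shows that the loss under $\beta^\circ$ is at least $q/5$. Finally, Cauchy–Schwarz gives $\mathbb Q_0(A')\ge\mathbb Q(A')^2/\mathbb E_0\bar R^2$. ∎

**Proof of Theorem 1.** Set $\eta=\min\{\eta_0,\gamma/200\}$. If $d<8/\gamma$ or $J<C_\eta d$, then $\Psi$ is bounded in terms of $\gamma$, and Lemma EC.2 suffices.

Otherwise $q\ge(1-\gamma/4)d$, so $q(1/2-30\eta)>\epsilon d/2$. Define
$$s_1=\eta\min\{r,\sqrt q\},\qquad s_2=\eta q^{1/4},\qquad s_3=\eta\big(q\min\{\log(1/\epsilon),q\}\big)^{1/4}\,1\{\epsilon\le10^{-4}\},$$
and let $s=\min\{\max_is_i,\sqrt{\log(e+J/d)}\}$. Then $c'_\gamma\Psi\le s\le\eta\sqrt q$. Take the menu from Lemma EC.3.

Suppose $\mathrm{Reg}<\eta c_0(\eta s/\sqrt n)^\nu/3$. Then Lemma EC.4 applies, and one of three cases holds.

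- If $s\le s_1$, all the chains $\beta^{\sigma,a}$ have $\|\delta\|_k\le r$ by (2). Part (a) gives $F_r>\epsilon$.
- If $s\le s_2$, part (b) gives $F_r>\epsilon$.
- If $s\le s_3$, then $\epsilon\le10^{-4}$. Part (c) gives $\mathcal E_0\ge q\sqrt\epsilon/80>\epsilon d/2$, so $F_r>\epsilon$.

Hence $F_r\le\epsilon$ forces $\mathrm{Reg}\ge\eta c_0(\eta s/\sqrt n)^\nu/3$. ∎

## EC.3. Proofs of the Upper Bounds and Their Consequences

### EC.3.1. Gaussian limits

To bound the limit superior of a supremum, take a maximizing sequence of chains, menus, and problems, and pass to a subsequence. We may assume that the chains converge, as do the finitely many bounded vectors $g_\pi(\beta_k^\star)$ in use. Write $\Sigma_{k'}$ for the limiting information matrices, and $\Sigma=\Sigma_k$. We may also assume that $\sqrt n\,\Sigma^{1/2}\delta$ either converges to some $\theta$ or diverges in norm.

Let $e_k=\widehat\beta_k-\beta_k^\star$ and $e_0=\widehat\beta_0-\beta_0^\star$. Each MLE minimizes $\log(1+\sum_iv_i(\beta))-\bar X^\top\beta$, where $\bar X$ is the relevant sample mean of chosen features. This objective is strongly convex on $\Theta$. So the MLE is a Lipschitz function of $\bar X$ that maps $\mathbb E\bar X$ to the population target. By Assumption 1, it is smooth near $\mathbb E\bar X$, with derivative equal to the inverse information matrix.

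Hoeffding's inequality now shows that $\sqrt ne_k$ and $\sqrt ne_0$ have bounded moments of every order. The Lindeberg theorem and the delta method give
$$\sqrt n\,\Sigma^{1/2}e_k\Rightarrow W_1\sim N(0,I).$$
When $\theta$ is finite, we also have, independently,
$$\sqrt n\,\Sigma^{1/2}e_0\Rightarrow W_0\sim N\Big(0,\ (K-1)^{-2}\sum_{k'\ne k}\Sigma^{-1/2}\Sigma_{k'}\Sigma^{-1/2}\Big).$$
Moments converge as well, and $W=W_0-W_1$ has covariance at most $\omega I$.

Finally, suppose $\widehat\beta\in\Theta$ and $\sqrt n(\widehat\beta-\beta_k^\star)$ has bounded fourth moment. Taylor's theorem gives
$$\mathcal E(\widehat\beta)=\tfrac n2\,\mathbb E\|\widehat\beta-\beta_k^\star\|_{\widehat\Sigma}^2+o(1).\tag{EC.12}$$

**Proof of Proposition 1.** Part (i) follows from (EC.12), from (1), and from $\lim n\,\mathbb E(g^\top e_k)^2\le G^2$ for both directions $g$ in (1). In part (ii), $W_0$ has covariance $I/(K-1)$ and $\|\theta\|_2\le r$. The limiting relative risk is
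$$d^{-1}\,\mathbb E\|(1-w)W_1+w(W_0+\theta)\|_2^2\le(1-w)^2+w^2\rho=\rho/(1+\rho).\qquad∎$$

### EC.3.2. The safeguards

**Proof of Theorem 2.** *Step 1: fit after screening.* For finite $\theta$, the statistic $T$ converges in law to the continuous variable
$$T_\infty=\|\theta\|_2^2+2\theta^\top W+\|W\|_2^2-\mathbb E\|W\|_2^2.$$
Suppose $\|\theta\|_2\le r$. With probability at least $1-e^{-\ell}$, we have $2\theta^\top W\le2r\sqrt{2\omega\ell}\le r^2+2\omega\ell$. Together with (F3), this gives $\Pr(T_\infty>h)\le2e^{-\ell}=\eta^2/3$.

Screening adds at most the local MLE's loss on the rejection event. Since $\mathbb E\|W_1\|_2^4\le3d^2$, the limiting increase in $\mathcal E$ is at most
$$\tfrac12\mathbb E\big[\|W_1\|_2^2\,1\{T_\infty>h\}\big]\le\eta d/2.$$

*Step 2: regret after screening.* By construction, $\|\widehat\beta^{\rm scr}-\widehat\beta_k\|_2=O(n^{-1/2})$ on every sample. The remainder in (1) is therefore negligible. If $\|\delta\|_k\to\infty$, then $\Pr(T\le h)\to0$, and the bound for the local MLE applies.

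Otherwise $T_\infty$ has mean $\|\theta\|_2^2$ and variance at most $2\omega^2d+4\omega\|\theta\|_2^2$. When $\|\theta\|_2^2>2h$, Chebyshev's inequality gives
$$\|\theta\|_2^2\Pr(T_\infty\le h)\le4\omega^2d/h+16\omega\le5h.$$
The bound $5h$ also holds when $\|\theta\|_2^2\le2h$. For either direction $g$ in (1),
$$|g^\top(\widehat\beta^{\rm scr}-\beta_k^\star)|\le|g^\top e_k|+|g^\top e_0|+|g^\top\delta|\,1\{T\le h\}.$$
After multiplication by $n$, the second moment of the right side has limit at most $3G^2(1+\omega+5h)\le Ch$. Lemma 1 gives the stated regret bound.

*Step 3: fit after projection.* Let $p$ and $b'$ be the projections of points $x$ and $b$ onto a closed convex set. Since $\langle x-p,p-b'\rangle\ge0$,
$$\|x-b\|^2\ge\|x-p\|^2-2\|x-p\|\,\|b-b'\|+\|p-b\|^2\ge\|p-b\|^2-\|b-b'\|^2.$$
Apply this in the $\widehat\Sigma$-norm with $x=\widehat\beta^{\rm shr}$ and $b=\beta_k^\star$. Projection does not increase the distance to $\widehat\beta_k\in\mathcal C$, so (EC.12) applies when $\|\delta\|_k\le r$. Thus
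$$\mathcal E(\widehat\beta^{\rm proj})-\mathcal E(\widehat\beta^{\rm shr})\le\tfrac n2\,\mathbb E\operatorname{dist}_{\widehat\Sigma}(\beta_k^\star,\mathcal C)^2+o(1).$$

The projection of $\beta_k^\star$ onto the slab constraints alone lies within $\|e_k\|_{\widehat\Sigma}$ of $\widehat\beta_k$. It therefore satisfies the other constraints with probability tending to one. Distance to the slab intersection is continuous in the slab normals, because the center is an interior point. The scaled squared distance is also dominated by $n\|e_k\|_{\widehat\Sigma}^2$.

The right side consequently converges to $\frac12\mathbb E\operatorname{dist}(W_1,Q)^2$. Here $Q$ is an intersection of at most $J+1$ slabs $\{x:|b^\top x|\le t\}$ with $\|b\|_2\le G$. By (F2),
$$\mathbb E\operatorname{dist}(W_1,Q)^2\le-2(J+1)\log\big(1-2e^{-t^2/(2G^2)}\big)\le16Je^{-t^2/(2G^2)}\le\eta d.$$

*Step 4: regret after projection.* Let $b=\widehat\beta^{\rm proj}-\beta_k^\star$. On every chain, $\|b\|_2^2\le2\|e_k\|_2^2+2n^{-2/3}$, so the remainder in (1) is negligible. For $\pi\in\mathcal M$, the constraints and the Lipschitz property of $g_\pi$ give
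$$|g_\pi(\beta_k^\star)^\top b|\le|g_\pi(\beta_k^\star)^\top e_k|+t/\sqrt n+O(n^{-1/3}\|e_k\|_2).$$
The same holds for $g_0$. Lemma 1 yields $\limsup n^{\nu/2}\,\mathrm{Reg}\le C(G+t)^\nu$. ∎

### EC.3.3. Consequences

**Proof of Corollary 1.** Theorem 1 is the lower bound. For the upper bound, take $w=1/(1+\rho)$ and $\eta=\gamma\epsilon/4$. By Proposition 1 and Theorem 2, both safeguards have $\limsup F_r\le\epsilon/(1+\gamma)+\eta<\epsilon$.

Since $\ell\le C_\gamma\log(e/\epsilon)\le2C_\gamma d$, screening attains the first term of $\Psi$. Either condition on $J$ and $\epsilon$ gives $\log(e+J/(\eta d))\le C_\gamma\log(e+J/d)$, so projection attains the second. Use whichever is smaller. ∎

**Proof of Proposition 2.** Fix $\sigma$ and take $a=\sqrt{d/n}$, so that $\|\theta\|_2^2\le d$ by (2). The Gaussian limits give $\zeta\to d$ and $\limsup\mathbb E\|\widehat\beta_k-\widehat\beta_0\|_k^2\le3d$. For large $n$, it follows that $w^\star\ge1/5$. Markov's inequality gives $\widehat w(\lambda)\ge(1+8\lambda/m)^{-1}$ with probability at least $1/2$. Let $w_0$ be the smaller of these two constants.

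The total attraction of $S_+$ is convex in $\beta$, and it equals $1/3=V_+-a/3$ at $\beta^\circ$. Hence
$$V_+(\widehat\beta^{\rm shr})\le V_+-wa/3+|V_+(\widehat\beta_k)-V_+|+|V_+(\widehat\beta_0)-1/3|.$$
By (EC.3) and the delta method, the last two terms have total expectation at most $C/\sqrt n$ for large $n$, with $C$ absolute. For $d\ge d_0$, their sum is below $w_0a/6$ with probability at least $3/4$.

So with probability at least $1/4$, the first inequality in (EC.4) fails for $\eta=w_0$. By Lemma EC.1, one of the three problems in $\mathcal M_\sigma$ has expected regret at least $c_0(w_0a)^\nu/12$. ∎
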